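# Minimax Guarantees for Gradient-Based Meta-Learning without Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an online meta-learner loses when it is never told the best action of a finished task and sees only values and gradients at the points it played. Suppose $T$ convex tasks of $m$ rounds each have optima in a ball of radius $\rho$. If the optima are revealed, the optimal task-averaged regret is of order $(\rho+1/T)\sqrt m$, while known gradient-only meta-learners achieve $(\rho+1/\sqrt T)\sqrt m$. We determine the minimax rate of deterministic gradient-only learners in every dimension, up to logarithmic factors. The fast rate is attainable on the line, but already in the plane the slow rate is optimal until $T$ is nearly $m$. We then show that randomization gives a polynomial improvement, even though the losses are convex. For planar tasks with a common optimum, one coin flip per task reduces the total regret from $\tilde\Theta(m)$ to $\tilde\Theta(\sqrt m)$. Finally, we show that in logarithmic dimension this improvement disappears once $\rho\ge1/\sqrt m$. There every gradient-only learner needs order $1/\rho^2$ tasks to reach the regret that hindsight gives after $1/\rho$.

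## 1 Introduction

*Gradient-based meta-learning* uses earlier tasks to choose the point from which gradient descent starts on the next one (Finn et al., 2017; Nichol et al., 2018). Khodak et al. (2019a) analyzed it using online convex optimization (OCO). They showed that when the optimal actions $\theta_t^\ast$ of the tasks are close together, the regret per task scales with their spread rather than with the size of the action space.

Their basic algorithm is given $\theta_t^\ast$ after each task. So is their "strawman" method, which starts each task from the previous optimum. If the optima lie in a ball of radius $\rho$, the strawman has task-averaged regret

$$O\big((\rho+1/T)\sqrt m\big).\tag{1}$$

Computing $\theta_t^\ast$ requires storing a task and solving it again, which a method such as Reptile does not do. Khodak et al. (2019a) therefore also study updates built from the learner's own iterates, under a quadratic-growth assumption. Without that assumption, the best known guarantee for such learners is, up to logarithms,

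$$O\big((\rho+1/\sqrt T)\sqrt m\big)\tag{2}$$

(Denevi et al., 2020). Reaching regret $O(\rho\sqrt m)$ takes $1/\rho$ tasks under (1) and $1/\rho^2$ tasks under (2).

We ask whether this gap is necessary. The difficulty is that learning within a task conflicts with learning across tasks. A learner that stands still for a whole task observes a gradient of the total loss, and hence a halfspace containing $\theta_t^\ast$, but it risks regret linear in $m$. A learner that moves avoids this risk, but gradients of different losses at different points need not locate $\theta_t^\ast$ at all.

Our contributions are the following.

- In dimension $d=1$, a deterministic gradient-only learner attains (1) with no growth assumption.
- For every $d\ge2$, we determine the deterministic minimax rate up to logarithms, jointly in $\rho,m,T$ and $d$. The rate (2) is optimal until $T\approx md$, even if all tasks have the same unique optimum.
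- We give a randomized learner that beats every deterministic one by a polynomial factor. In fixed dimension it attains (1), up to logarithms, whenever $T\ge m$.
- We prove a lower bound for randomized learners that matches this guarantee up to logarithms when $d$ is a large multiple of $\log m$. If also $\rho^2md\ge1$, then (2) is optimal up to a constant.

### 1.1 Related Work

**Online Meta-Learning:** Khodak et al. (2019b) extend the analysis of Khodak et al. (2019a) to other notions of similarity, again with updates computed from task optima. Denevi et al. (2019) use approximate meta-gradients, and Denevi et al. (2020) obtain (2) by updating the bias after every round. The lower bound of Khodak et al. (2019a), which extends Abernethy et al. (2008), accounts for the term $\rho\sqrt m$. Saunshi et al. (2020) prove a limitation of convex meta-learning that holds for any learned initialization. Neither lower bound concerns the dependence on $T$.

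**Low-Regret Cutting Planes:** For $m=1$ and $\rho=0$ our problem is essentially the cutting-plane game of Gollapudi et al. (2021), whose value is $\Theta(\sqrt d)$ (Sakaue, 2026a; Gupta et al., 2026). Freezing one action per task therefore gives total regret $O(m\sqrt d)$ when $\rho=0$. In that special case our deterministic upper bound is already known, and with one logarithm fewer. We show that, for large $T$, no deterministic way of moving within tasks gains more than a logarithm over freezing. For $\rho>0$, applying the robust bound of Sakaue (2026b) to our approximate cuts would add a term $md^{1/4}\sqrt{\rho T}$, which our analysis avoids. Playing the mean of a log-concave density updated by soft cuts follows Paes Leme et al. (2022).

**Online and Oracle Complexity:** We add the iterates of two learners as in Cutkosky (2019) and handle constraints as in Cutkosky (2020). Our deterministic lower bound is a resisting oracle in the sense of Nemirovski and Yudin (1983). Their classical construction yields the term $\sqrt{m/T}$ in dimension of order $mT$, whereas ours works in the plane. Our randomized lower bound hides a hinge in a spherical cap, a device from Feldman (2016). Gaps between adaptive and oblivious adversaries also occur in OCO with a switching budget (Chen et al., 2020; Sherman and Koren, 2021). Our learner has no such budget.

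## 2 Deterministic Meta-Learning from Gradients

We first define the problem and record the two known rates. We then solve it on the line and in higher dimensions. Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, $x_\pm=\max\{\pm x,0\}$, and $L=\log(emT)$.

### 2.1 Task-Averaged Regret and Feedback

**Setting 2.1.** The action space $\Theta$ is the unit ball of $\mathbb R^d$. Each task $t\in[T]$ has $m\ge2$ convex 1-Lipschitz losses $\ell_{t,i}:\mathbb R^d\to\mathbb R$, each with a fixed choice of subgradient $\nabla\ell_{t,i}(\theta)$ at every point. All losses are fixed before play. Write $F_t=\sum_i\ell_{t,i}$. For a given $\rho\in[0,\frac12]$, there are a point $\phi^\ast\in\Theta$ and minimizers $\theta_t^\ast$ of $F_t$ over $\Theta$ with $\|\theta_t^\ast-\phi^\ast\|\le\rho$ for all $t$. The learner knows $d,m,T$ and $\rho$.

Other radii and Lipschitz constants follow by rescaling. In all our lower bounds *every* minimizer of every task is within $\rho$ of $\phi^\ast$, so tie-breaking among minimizers plays no role.

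**Definition 2.1.** The **task-averaged regret** (TAR) of actions $\theta_{t,i}\in\Theta$ is $\frac1T\sum_tR_t$, where
$$R_t=\sum_{i=1}^m\ell_{t,i}(\theta_{t,i})-F_t(\theta_t^\ast).$$
A learner is **gradient-only** if after each round it observes just $\ell_{t,i}(\theta_{t,i})$ and $\nabla\ell_{t,i}(\theta_{t,i})$. We write $\bar R_{\rm det}$ and $\bar R_{\rm rand}$ for the minimax expected TAR of deterministic and randomized gradient-only learners. We write $\bar R_{\rm hind}$ for the minimax value when $\theta_t^\ast$ is also revealed after task $t$.

Clearly $\bar R_{\rm hind}\le\bar R_{\rm rand}\le\bar R_{\rm det}$. The following baselines are essentially known, and we prove them in Appendix A for completeness.

**Proposition 2.1.** *In Setting 2.1, $\bar R_{\rm hind}=\Theta\big((\rho+1/T)\sqrt m\big)$ and $\bar R_{\rm det}\le(\rho+1/\sqrt T)\sqrt m$.*

### 2.2 Hindsight Is Unnecessary on the Line

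In one dimension subgradients are monotone. A learner that stays on one side of a point can therefore still certify on which side the optimum lies.

**Theorem 2.1.** *In Setting 2.1 with $d=1$, $\bar R_{\rm det}\le(16\rho+120/T)\sqrt m$.*

The algorithm, given in Appendix B.1, maintains an interval containing all the optima. Until the interval has length $O(\rho)$, each task either shrinks it or has nonpositive regret.

### 2.3 The Minimax Rate in Higher Dimensions

**Theorem 2.2.** *In Setting 2.1 with $d\ge2$,*
$$c\left(\rho+\min\left\{\frac1{\sqrt T},\frac{\sqrt{md}}{T\log m}\right\}\right)\sqrt m\;\le\;\bar R_{\rm det}\;\le\;C\left(\rho+\min\left\{\frac1{\sqrt T},\frac{L\sqrt{md}}{T}\right\}\right)\sqrt m.$$

*Proof Sketch.* The upper bound is the deterministic case of Algorithm 1 below. For the lower bound take $d=2$ and $\rho=0$. Suppose that in some task the learner plays $\theta_i$ and receives $g_i$. For any candidate $\theta^\ast$, the losses
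$$\langle g_i,\theta-\theta_i\rangle+\tfrac14\operatorname{dist}\big(\theta,\ \text{the ray from }\theta^\ast\text{ through }\theta_i\big)$$
produce the same observations. If the rays point in sufficiently different directions, relative to $\|\sum_ig_i\|$, then $\theta^\ast$ is the unique minimizer of the total loss. A task in which the learner spreads out thus excludes no candidate.

The adversary forces this spread by pushing the learner into four quadrants at geometrically increasing scales. If the learner resists at one scale, it accumulates enough regret to pay for the pushes at the next. If it resists at every scale, it has regret $\Omega(m/\log m)$. If it always yields, then $\theta^\ast$ can be chosen at the very end, as in a single game of length $mT$. The full proof is in Appendix B.3. ∎

In particular, if $m/\log^2m\ge1/\rho^2$, a deterministic learner in the plane needs $\Omega(1/\rho^2)$ tasks to reach TAR $O(\rho\sqrt m)$. This applies to any deterministic meta-update computed from within-task gradient iterates, whatever its step sizes or memory.

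## 3 Provable Guarantees for Randomized Meta-Learning

When convex losses are fully observed, a randomized learner can be replaced by its mean. A gradient-only learner cannot compute that mean, because it does not see the feedback on the other branches. We show that this makes randomization useful, and then bound how useful it can be.

### 3.1 Probe-and-Cut

Our algorithm keeps a log-concave density over candidates for $\phi^\ast$ and stays near its mean while the accumulated gradient is small. If that gradient becomes large, it flips a coin. On heads it stands still a while longer to obtain a cut. On tails it switches at once to online gradient descent (OGD). Here "run OGD" means projected OGD on $\Theta$, started at $\phi_t$, with step size $2/\sqrt m$.

---

**Algorithm 1: Probe-and-Cut.** The input is a threshold $\tau>0$. Set $Q_1\equiv0$ and $\Lambda=800C_0\tau$, where $C_0$ is the absolute constant of Lemma A.1. For each task $t$:

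1. Let $p_t(u)\propto\exp\big(Q_t(u)/\Lambda-d\|u\|^2/2\big)$ on $\Theta$, and let $\phi_t$ be its mean. Define
$$\|P\|_t=\mathbb E_{u\sim p_t}|\langle P,\phi_t-u\rangle|.$$
Set $\xi=P_1=P_2=0$, and write $r_j(u)=\langle P_j,\phi_t-u\rangle$ for $j=1,2$.

2. **Phase 1.** In each round play $\operatorname{Proj}_\Theta(\phi_t+\xi)$ and form the corrected gradient $\tilde g$ of Claim A.2. Update
$$P_1\gets P_1+\tilde g,\qquad\xi\gets\operatorname{Proj}_{\rho\Theta}\big(\xi-\rho\tilde g/\sqrt m\big).$$
Stop and raise an *alarm* as soon as $\|P_1\|_t\ge2\tau$.

3. If the task ends with no alarm, set $q_t=r_1-(r_1+2\rho m)_-$.

4. After an alarm, even in the last round, flip a fair coin.
   - **Tails.** Run OGD for the rest of the task and set $q_t=r_1$.
   - **Heads (Phase 2).** Play $\phi_t$ and add the gradients to $P_2$, until $\|P_2\|_t\ge\tau$ or the task ends.
     - (a) If $\|P_2\|_t<\tau$, set $q_t=r_1+r_2-(r_1+r_2)_-$.
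     - (b) Otherwise run OGD for the rest of the task and set $q_t=r_1+r_2-(r_2)_-$.

5. Set $Q_{t+1}=Q_t+q_t$.

---

**Theorem 3.1.** *In Setting 2.1, for every $d$,*
$$\bar R_{\rm rand}\le C\left(\rho+\min\left\{\frac1{\sqrt T},\ \rho\sqrt{\frac{mdL}T}+\frac{dL}T\right\}\right)\sqrt m.$$
*The learner flips at most one coin per task and does not use loss values.*

*Proof Sketch.* Take $\rho=0$ and $\tau=40\sqrt m$. The linear part of $q_t$ records regret, and its negative part is a soft cut that removes mass from $p_t$. If the learner stands still for the whole task, the cut does not affect $\phi^\ast$. After an alarm, heads always removes a constant fraction of the mass, which pays for the $O(\sqrt m)$ regret of OGD.

The cut in case (b) uses only part of a task, so it may wrongly penalize $\phi^\ast$ by $r_2(\phi^\ast)_-$. But then $\phi_t$ beats $\phi^\ast$ by at least that amount on the rounds of Phase 2. On tails, OGD competes with $\phi_t$ on those same rounds without having to know which they are. Its gain cancels the penalty in expectation. The full proof is in Appendix B.2. ∎

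For $d=2$, $\rho=0$ and $T=m$, the expected total regret is $O(\sqrt m\log m)$, while every deterministic learner can be made to suffer $\Omega(m/\log m)$.

### 3.2 Limits of Randomization

The term $\rho\sqrt{md/T}$ in Theorem 3.1 has no counterpart in (1), but it is necessary.

**Theorem 3.2.** *In Setting 2.1 with $d\ge C\log m$,*
$$\bar R_{\rm rand}\ge c\left(\rho+\min\left\{\frac1{\sqrt T},\ \rho\sqrt{\frac{md}T}+\frac{\sqrt d}T\right\}\right)\sqrt m.$$

The construction places the information about $\phi^\ast$ in the first half of each task, in a region determined by the offset $\theta_t^\ast-\phi^\ast$. The offset is revealed only in the second half. A learner able to revisit the losses would find the region, but a gradient-only learner is told too late.

**Remark 3.1.** Theorems 3.1 and 3.2 differ only by logarithms and by $d/T$ versus $\sqrt d/T$. For $d\ge C\log m$ they match up to logarithms if $d$ is polylogarithmic or if $\rho^2mT\ge d$. They match up to a constant if $\rho^2md\ge1$. In that last regime, reaching TAR $O(\rho\sqrt m)$ takes $\Theta(1/\rho^2)$ tasks without hindsight and $\Theta(1/\rho)$ tasks with it.

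## 4 Conclusion

Access to the best action in hindsight is more than a computational convenience, since withholding it can square the number of tasks needed. The cost vanishes on the line. In fixed dimension, randomization removes it up to logarithms when the tasks are numerous or very similar.

We have not closed the $\sqrt d$ gap in Remark 3.1, nor determined the randomized rate in all regimes when $2\le d\ll\log m$. Our algorithms also assume that $\rho$ is known, and Algorithm 1 uses exact integrals against a log-concave density. It would be useful to obtain its guarantee with updates as cheap as those of Reptile.

## A Background and Baseline Results

### A.1 Online Gradient Descent

**Claim A.1** (Zinkevich, 2003). *Let $x_{i+1}=\operatorname{Proj}_K(x_i-\eta g_i)$, with $K$ closed and convex and $\|g_i\|\le1$. For every interval $I$ of rounds starting at $a$ and every $u\in K$,*
$$\sum_{i\in I}\langle g_i,x_i-u\rangle\le\frac{\|x_a-u\|^2}{2\eta}+\frac{\eta|I|}2.$$

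We use two cases, both for at most $m$ rounds. If $K$ has diameter at most $2w$ and $\eta=2w/\sqrt m$, the bound is $2w\sqrt m$ on every interval. If $K=\rho\Theta$, $x_1=0$ and $\eta=\rho/\sqrt m$, it is $\rho\sqrt m$ on every prefix.

**Claim A.2** (Cutkosky, 2020). *Let $x\in\mathbb R^d$, and let $g$ be the gradient observed at $\theta=\operatorname{Proj}_\Theta(x)$. Put $\tilde g=g$ if $x\in\Theta$, and $\tilde g=g+\langle g,\theta\rangle_-\,\theta$ otherwise. Then $\|\tilde g\|\le\|g\|$, and $\langle g,\theta-u\rangle\le\langle\tilde g,x-u\rangle$ for all $u\in\Theta$.*

*Proof.* Suppose $x\notin\Theta$, so that $\theta=x/\|x\|$. The correction removes the radial component of $g$ when it is negative. Hence $\|\tilde g\|\le\|g\|$ and $\langle\tilde g,x-\theta\rangle\ge0$. Also $\langle\tilde g-g,\theta-u\rangle\ge0$, since $\langle\theta,u\rangle\le1$. ∎

### A.2 Probabilistic Tools

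We use two standard facts about log-concave measures.

- There is an absolute $B\ge1$ such that $(\mathbb EN(X)^j)^{1/j}\le Bj\,\mathbb EN(X)$ for every log-concave random vector $X$, seminorm $N$ and $j\ge1$ (Borell, 1974).
- If $X$ has density $e^{-V}$ on a convex body and $V-d\|\cdot\|^2/2$ is convex, then $\operatorname{Var}\langle P,X\rangle\le\|P\|^2/d$ (Brascamp and Lieb, 1976).

**Lemma A.1.** *Let $C_0=2e^2B^2$. Suppose $u$ is log-concave and $|q(u)|\le N(u-\phi)$ for a fixed $\phi$ and a seminorm $N$ with $\mathbb EN(u-\phi)\le\nu\le\Lambda/C_0$. Then*
$$\Lambda\log\mathbb Ee^{q/\Lambda}\le\mathbb Eq+C_0\nu^2/\Lambda.$$

*Proof.* By $\log x\le x-1$, Borell's inequality and $j^j\le e^jj!$, the left side is at most $\mathbb Eq+\Lambda\sum_{j\ge2}(eB\nu/\Lambda)^j$. The ratio of this series is at most $\frac12$. ∎

**Claim A.3.** *Stop a simple random walk when its absolute value first reaches at least $\sqrt n$, or after $n$ steps. Its final value $W$ is symmetric, with $|W|\le2\sqrt n$ and $\mathbb EW^2\ge n/2$.*

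*Proof.* Only the last bound needs proof. Let $\pi$ be the probability of reaching the threshold, so that $\mathbb EW^2\ge\pi n$. By optional stopping, $\mathbb EW^2$ is the expected number of steps, which is at least $(1-\pi)n$. ∎

For a sum $Z$ of $N$ independent copies of $W$ we have $\mathbb EZ^4\le48N^2n^2$. Hölder's inequality then gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge c\sqrt{Nn}.\tag{3}$$
Likewise, a sum of $n$ fair signs has expected absolute value at least $c\sqrt n$.

### A.3 Baseline Rates

**Lemma A.2.** *We have $\bar R_{\rm hind}\ge c(\rho+1/T)\sqrt m$ and $T\bar R_{\rm rand}\ge c\sqrt{m\min\{d,T\}}$.*

*Proof.* Let $s_{t,i}$ be independent fair signs, and let $\theta[j]$ denote coordinate $j$ of $\theta$. First take
$$\ell_{t,i}(\theta)=\tfrac13s_{t,i}\theta[1]+\tfrac23\operatorname{dist}(\theta,\rho\Theta).$$
All minimizers of $F_t$ lie in $\rho\Theta$, and the minimum is $-\frac\rho3|\sum_is_{t,i}|$. Every learner has nonnegative expected loss, so $\bar R_{\rm hind}\ge c\rho\sqrt m$.

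Next fix $k\le\min\{d,T\}$ and $n=\lfloor m/2\rfloor$. For $t\le k$ let $S_t=\sum_{i\le n}s_{t,i}$ and $u[t]=-\operatorname{sign}(S_t)U_t/\sqrt k$. Here the $U_t$ are independent and uniform on $[\frac12,1]$, and $\operatorname{sign}(0)=1$. The other coordinates of $u$ are zero. Task $t\le k$ has the following losses, for some $\varepsilon\in[0,1]$:

- $s_{t,i}\theta[t]/2$ in rounds $i\le n$;
- $\max\{|\theta[t]-u[t]|,\ \varepsilon\|\theta-u\|\}$ in round $n+1$;
- $|\theta[t]-u[t]|$ afterwards.

All later losses are $\|\theta-u\|$. For $t\le k$ we have $F_t(\theta)-F_t(u)\ge(m-\frac32n)|\theta[t]-u[t]|$, and the difference equals $\varepsilon\|\theta-u\|$ when $\theta[t]=u[t]$. So for $\varepsilon>0$ the point $u$ is the unique minimizer of every task.

In the run with $\varepsilon=0$, the expected regret against $u$ is at least $\sum_{t\le k}\mathbb E|S_t|/(4\sqrt k)\ge c\sqrt{mk}$. In that run the action in round $n+1$ of task $t$ is independent of $U_t$, so almost surely its coordinate $t$ differs from $u[t]$. As $\varepsilon\to0$, the run with parameter $\varepsilon$ therefore coincides with it with probability tending to one. Regret is bounded, so the lower bound persists for small $\varepsilon>0$.

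Taking $k=\min\{d,T\}$ proves the second claim. For $k=1$ the argument also applies with hindsight, because $u$ is revealed only after task 1 and later rounds have nonnegative regret. ∎

*Proof of Proposition 2.1.* The lower bound is Lemma A.2. With hindsight, run OGD from $\theta_{t-1}^\ast$ with step size $2\rho/\sqrt m$. This costs at most $2\rho\sqrt m$ on each task after the first, and ordinary OGD costs at most $2\sqrt m$ on the first.

Without hindsight, play $\operatorname{Proj}_\Theta(\phi+\xi)$ and feed $\tilde g$ to two copies of OGD, both started at 0. The first updates $\phi\in\Theta$ over all rounds with step size $1/\sqrt{mT}$. The second updates $\xi\in\rho\Theta$ with step size $\rho/\sqrt m$ and restarts on each task. Comparing them with $\phi^\ast$ and $\theta_t^\ast-\phi^\ast$ bounds the total regret by $\sqrt{mT}+\rho T\sqrt m$. ∎

## B Proofs of the Main Results

### B.1 Upper Bound on the Line

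*Proof of Theorem 2.1.* Maintain an interval $J\subseteq[-1,1]$ of half-width $w$ that contains $\theta_s^\ast$ for all $s\in[T]$. Initially $J=[-1,1]$. If $w\le8\rho$, run OGD on $J$, at a cost of at most $16\rho\sqrt m$ per task.

Otherwise translate so that $J=[-w,w]$, and let $S$ be the running sum of the gradients of the current task. Proceed as follows, with step size $2w/\sqrt m$.

1. Play 0 until $|S|\ge12\sqrt m$. By symmetry, suppose that then $S>0$.
2. Run OGD on $[-w,w/2]$ until $S\le0$.
3. Run OGD on $J$ for the rest of the task.

Suppose the stopping condition of step 2 is met, at which time $S\in(-1,0]$. Against $w/2$, the linearized regret of step 1 is at most $-6w\sqrt m$, and that of step 2 is at most $2w\sqrt m$. Changing the comparator to $\theta_t^\ast$ adds $S(w/2-\theta_t^\ast)\le w$. Step 3 adds at most $2w\sqrt m$. Hence $R_t\le0$, and we keep $J$. If the task ends in step 1 with $S=0$, then again $R_t\le0$ and we keep $J$.

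In all other cases $R_t\le13w\sqrt m+2w\sqrt m$. Up to symmetry, the final $S$ is positive and every action was at most $w/2$. Monotonicity of subgradients gives
$$F_t(u)-F_t(w/2)\ge S(u-w/2)>0\qquad\text{for all }u>w/2.$$
So $\theta_t^\ast\le w/2$, and every $\theta_s^\ast$ is at most $w/2+2\rho\le3w/4$. Replace $J$ by $[-w,3w/4]$, which multiplies $w$ by $7/8$. These tasks cost at most $15\sqrt m\sum_{j\ge0}(7/8)^j=120\sqrt m$ in total. ∎

### B.2 Upper Bounds for Probe-and-Cut

Both remaining upper bounds follow from one result.

**Theorem B.1.** *If $\tau\ge m/\sqrt d$, Algorithm 1 never raises an alarm and is deterministic. If $\tau\ge m/\sqrt d$ or $\tau\ge40(\sqrt m+\rho m)$, then*
$$\mathbb E\sum_tR_t\le\rho T\sqrt m+\frac{\rho^2m^2T}\tau+C\tau dL.$$

*Proof.* Every $q_t$ is concave and $2m$-Lipschitz. Thus $p_t$ is log-concave, and the Brascamp–Lieb inequality gives $\|P\|_t\le\|P\|/\sqrt d$. Since $\|P_1\|\le m$, the first claim follows.

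Let $\Psi_t=\Lambda\log\mathbb E_{p_t}e^{q_t/\Lambda}$. We show that, conditionally on the earlier tasks,
$$\mathbb E\big[R_t-q_t(\phi^\ast)+\Psi_t\big]\le\rho\sqrt m+\rho^2m^2/\tau.\tag{4}$$
Write $r_j^\ast=r_j(\phi^\ast)$. We use three observations.

(i) Since $\phi_t$ is the mean of $p_t$, any $r(u)=\langle P,\phi_t-u\rangle$ has $\mathbb E_{p_t}r=0$ and $\mathbb E_{p_t}r_-=\|P\|_t/2$.

(ii) By Claims A.1 and A.2, the regret of Phase 1 against $\theta_t^\ast$ is at most
$$\sum_i\langle\tilde g_i,\phi_t-\phi^\ast\rangle+\sum_i\langle\tilde g_i,\xi_i-(\theta_t^\ast-\phi^\ast)\rangle\le r_1^\ast+\rho\sqrt m.$$

(iii) Actions in Phases 1 and 2 are within $\rho$ of $\phi_t$. If these phases cover the task, then $R_t\ge F_t(\phi_t)-\rho m-F_t(\theta_t^\ast)\ge-\rho m$.

**No alarm.** By (ii) and (iii), $r_1^\ast\ge-2\rho m$. Hence $q_t(\phi^\ast)=r_1^\ast$ and $R_t-q_t(\phi^\ast)\le\rho\sqrt m$.

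Put $\sigma=\|P_1\|_t<2\tau$. We have $|q_t|\le2|r_1|$ and $(r_1+2\rho m)_-\ge(r_1)_--2\rho m$. Lemma A.1 and (i) give
$$\Psi_t\le-(\sigma/2-2\rho m)_++\frac{\sigma^2}{200\tau}.$$
If $\sigma\ge8\rho m$, this is at most $-\sigma/4+\sigma/100\le0$. Otherwise it is at most $\rho^2m^2/\tau$. This proves (4).

**Alarm.** Now $\tau\ge40(\sqrt m+\rho m)$. Let $I$ be the possibly empty interval that Phase 2 would occupy on heads, and let $P_2$ be the vector it would produce. The losses are fixed in advance, so $I$ and $P_2$ are determined before the coin is flipped.

A threshold is overshot by at most 1, so $\|P_1\|_t\le3\tau$ and $\|P_2\|_t\le2\tau$. In every branch $|q_t|\le2|r_1|+2|r_2|$. Lemma A.1 with $\nu=10\tau$ gives $\Psi_t\le\mathbb E_{p_t}q_t+\tau/8$.

On tails, $\mathbb E_{p_t}q_t=0$. On heads, $\mathbb E_{p_t}q_t\le-\tau/2$, because $\|P_1+P_2\|_t\ge\tau$ in case (a) and $\|P_2\|_t\ge\tau$ in case (b). Averaging over the coin yields
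$$\mathbb E\Psi_t\le-\tau/8.\tag{5}$$

Next, convexity gives
$$\sum_{i\in I}\big(\ell_{t,i}(\phi_t)-\ell_{t,i}(\theta_t^\ast)\big)\le\langle P_2,\phi_t-\theta_t^\ast\rangle\le r_2^\ast+\rho m.\tag{6}$$

*Case (a): $\|P_2\|_t<\tau$.* On heads, (ii), (iii) and (6) give $-\rho m\le R_t\le r_1^\ast+r_2^\ast+2\rho m$. So $(r_1^\ast+r_2^\ast)_-\le3\rho m$ and $R_t-q_t(\phi^\ast)\le5\rho m$. On tails, $R_t-q_t(\phi^\ast)\le\rho m+2\sqrt m$.

*Case (b): $\|P_2\|_t\ge\tau$.* On heads, (ii), (6) and Claim A.1 give
$$R_t-q_t(\phi^\ast)\le(r_2^\ast)_-+2\rho m+2\sqrt m.$$
On tails, the loss of OGD on $I$ is within $2\sqrt m$ of that of the better of $\theta_t^\ast$ and $\phi_t$. By (6), its regret against $\theta_t^\ast$ on $I$ is at most $2\sqrt m+\rho m-(r_2^\ast)_-$. The rounds after $I$ add at most $2\sqrt m$, so
$$R_t-q_t(\phi^\ast)\le-(r_2^\ast)_-+2\rho m+4\sqrt m.$$
The terms $\pm(r_2^\ast)_-$ cancel on averaging.

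In both cases $\mathbb E[R_t-q_t(\phi^\ast)]\le5(\rho m+\sqrt m)\le\tau/8$. Together with (5), this proves (4).

**Summation.** The $\Psi_t$ telescope to $\Lambda\log\mathbb E_{p_1}e^{Q_{T+1}/\Lambda}$. For $\varepsilon=1/(mT)$, the set $(1-\varepsilon)\phi^\ast+\varepsilon\Theta\subseteq\Theta$ has $p_1$-mass at least $\varepsilon^de^{-d/2}$. On this set $Q_{T+1}\ge Q_{T+1}(\phi^\ast)-4$, since $Q_{T+1}$ is $2mT$-Lipschitz. Therefore
$$\sum_t\big(q_t(\phi^\ast)-\Psi_t\big)\le4+\Lambda dL.$$
Adding (4) over all tasks and using $\tau d\ge1$ completes the proof. ∎

*Proof of the upper bound in Theorem 2.2.* If $T<mdL$, then $1/\sqrt T$ attains the minimum and Proposition 2.1 suffices. Otherwise take $\tau=\max\{m/\sqrt d,\ \rho m^{3/2}\}$. The total regret is at most
$$2\rho T\sqrt m+Cm\sqrt d\,L+C\rho m^{3/2}dL,$$
and the last term is at most $C\rho T\sqrt m$. Use this algorithm or that of Proposition 2.1, whichever has the smaller bound. ∎

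*Proof of Theorem 3.1.* If $T<dL$, Proposition 2.1 suffices. Otherwise $\tau=40\big(\sqrt m+\rho m\sqrt{T/(dL)}\big)$ is admissible and gives expected total regret
$$O\big(\rho T\sqrt m+\rho m\sqrt{dLT}+dL\sqrt m\big).$$
Again use the better of the two algorithms. ∎

### B.3 Lower Bound for Deterministic Learners

Lemma A.2 supplies the term $\rho\sqrt m$ in Theorem 2.2. It also supplies the whole lower bound when $m$ is below any fixed constant. We may therefore take $m$ large and construct tasks with a common unique minimizer.

We begin with a planar game. A deterministic player chooses points $x_i\in\mathbb R^2$, and an adversary answers with vectors $g_i$ of norm at most $\frac12$. Fix $\eta>0$. A block of rounds with *reference point* $z$ and sum $S=\sum_ig_i$ has *gain*
$$\Gamma=\sum_i\langle g_i,x_i-z\rangle+\frac\eta2\|S\|^2,$$
and it passes the reference point $z'=z-\eta S$ to the next block. Expanding the square shows that gains add over consecutive blocks. Moreover,
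$$\sum_i\langle g_i,x_i-z'\rangle=\Gamma+\frac{\|z'-z\|^2}{2\eta}.\tag{7}$$

**Lemma B.1.** *There is an absolute $c_1>0$ with the following property. Suppose $2\sqrt m\le1/\eta\le c_1m/\log m$ and $\|z\|\le\frac12$, and let $n=\lfloor m/4\rfloor$. Against any deterministic player, the adversary can play a block of at most $m/2$ rounds with $\|z'-z\|\le\frac12$ and one of two outcomes.*

- ***Exposed:*** *$\Gamma\ge1/(720\eta)$.*
- ***Hidden:*** *$\Gamma\ge\eta n/32$, and for every $u$ with $\|u\|\le1$ and every unit vector $v$,*
$$\frac14\sum_i\operatorname{dist}\big(v,\ \mathbb R_+(x_i-u)\big)>\|S\|.\tag{8}$$

*Proof.* **Opening.** Answer with $\pm e_1/2$, following the stopped walk of Claim A.3. With random signs the linear part of the gain has mean zero, so the expected gain is $\eta\,\mathbb EW^2/8\ge\eta n/16$. The player is deterministic, so the adversary can choose a sign sequence with at least this gain. The sum of its answers has norm at most $\sqrt n$.

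**Stages.** Set
$$A=160,\qquad M=\lceil25A/\eta\rceil,\qquad\delta_j=\frac{2^{j-1}\eta\sqrt n}A,\qquad a_j=\frac{A\delta_j}{\eta M}.$$
Let $J$ be the largest integer with $A\delta_J\le\frac16$. The hypotheses give $0\le J\le\log_2m-1$, as well as $A\delta_J>\frac1{12}$ and $a_j\le\frac12$ for $j\le J$.

The adversary plays stages $j=0,\dots,J$ until one succeeds. Let $\zeta$ be the reference point at the start of stage $j$. The stage consists of four sweeps, one for each $\sigma\in\{\pm1\}^2$. In sweep $\sigma$, the adversary treats the player's point $x$ as follows.

- If $\sigma[h](x[h]-\zeta[h])\ge\delta_j$ for both $h=1,2$, it answers 0 and *marks* the round.
- Otherwise it picks a violating $h$ and *pushes*, answering $-a_j\sigma[h]e_h$.

A sweep ends after $M$ marks. The stage is *aborted* as soon as the sum of its answers has $\ell_1$ norm $Ma_j$. It *succeeds* if all four sweeps end first.

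Within a sweep, each coordinate of the stage's sum moves monotonically, and the sum stays in the $\ell_1$ ball of radius $Ma_j$. So a sweep has at most $2M$ pushes, and a stage has at most $12M$ rounds. The whole block has at most $n+12M\log_2m\le m/2$ rounds if $c_1$ is small enough.

Stage $j$ moves the reference point by at most $\eta Ma_j=A\delta_j$. Hence, at any time up to the end of stage $j$, the sum of all answers in the block satisfies
$$\eta\|S\|\le\eta\sqrt n+\sum_{l\le j}A\delta_l\le3A\delta_j\le\tfrac12.\tag{9}$$

**Gains.** Each push has $\langle g,x-\zeta\rangle\ge-a_j\delta_j$. The linear part of the gain of stage $j$ is therefore at least $-8Ma_j\delta_j=-8A\delta_j^2/\eta$. If the stage is aborted, its quadratic part is at least $\eta(Ma_j)^2/4=40A\delta_j^2/\eta$, so its gain is at least
$$32A\delta_j^2/\eta=8A\delta_{j+1}^2/\eta.$$

If every stage is aborted, then $\Gamma\ge32A\delta_J^2/\eta\ge1/(720\eta)$, which is the exposed outcome. Otherwise let stage $j$ succeed. For $j\ge1$, its possible loss is covered by the gain of stage $j-1$. For $j=0$, that loss is at most $\eta n/80$. In either case $\Gamma\ge\eta n/32$.

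**Spread.** Split the marked points of the successful stage into $M$ quadruples, each containing one point from each sweep. The convex hull of a quadruple contains the disc of radius $\delta_j$ about $\zeta$. Indeed, for any direction $e$, the point whose $\sigma$ matches the signs of $e$ has $\langle e,x-\zeta\rangle\ge\delta_j\|e\|_1$.

Suppose all four points had $\operatorname{dist}(v,\mathbb R_+(x-u))<\delta_j/2$. They would lie in the open convex cone with apex $u$, axis $v$ and half-angle $\arcsin(\delta_j/2)$. The disc would lie there too, which forces $\|\zeta-u\|>2$. This is impossible, since $\|\zeta\|\le1$ by (9) and $\|u\|\le1$.

The left side of (8) is thus at least $M\delta_j/8>3A\delta_j/\eta$, and (9) completes the proof. ∎

*Proof of the lower bound in Theorem 2.2.* Fix a deterministic learner and let
$$k=\min\{\lfloor d/2\rfloor,T\},\qquad N=\lfloor T/k\rfloor,\qquad1/\eta=\min\{2\sqrt{mN},\ c_1m/\log m\}.$$
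For large $m$, Lemma B.1 applies. We first generate a transcript and then construct losses that produce it.

**The transcript.** Treat $k$ disjoint coordinate planes one after another. Let $\Pi:\mathbb R^d\to\mathbb R^2$ be the coordinate map of the current plane. Regard an action $\theta$ as the planar point $x=\sqrt k\,\Pi\theta$. Report an answer $g$ to the learner as value 0 and gradient $\Pi^\top g$.

Start the plane with $z=0$ and play one block of Lemma B.1 in each task. After a hidden outcome, answer 0 for the rest of the task. Leave the plane after the first task that is exposed, or ends with $\|z\|\ge\frac12$, or is the $N$th in this plane. Let $u$ be the final reference point, so that $\|u\|\le1$. If the last task is exposed, use the loss $\|\Pi\theta-u/\sqrt k\|$ in its remaining rounds, of which there are at least $m/2$. Call these the *pinning* rounds.

Apply (7) to all non-pinning rounds of the plane. Every block has positive gain, and the three ways of leaving the plane give
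$$\sum_i\langle g_i,x_i-u\rangle\ge\min\left\{\frac1{720\eta},\ \frac1{8\eta},\ \frac{N\eta n}{32}\right\}\ge\frac c\eta,\tag{10}$$
where the last step uses $\eta^2\ge1/(4mN)$.

Define $\theta^\ast$ by $\Pi\theta^\ast=u/\sqrt k$ in each plane, with any other coordinates zero. Then $\theta^\ast\in\Theta$. Any remaining tasks use the loss $\|\theta-\theta^\ast\|$ in every round.

**Losses for a hidden task.** Let $\theta_i$ be the recorded actions and $H_i=\theta^\ast+\mathbb R_+(\theta_i-\theta^\ast)$. Define
$$\ell_i(\theta)=\langle g_i,\Pi(\theta-\theta_i)\rangle+\tfrac14\operatorname{dist}(\Pi\theta,\Pi H_i)+\tfrac14\operatorname{dist}(\theta,H_i).$$
This function is convex and 1-Lipschitz. At $\theta_i$ it has value 0 and subgradient $\Pi^\top g_i$, which we select. Both distances also vanish at $\theta^\ast$.

If $\Pi(\theta-\theta^\ast)=sv$ with $s>0$ and $\|v\|=1$, then (8) gives
$$F_t(\theta)-F_t(\theta^\ast)\ge s\Big(-\|S\|+\tfrac14\sum_i\operatorname{dist}\big(v,\mathbb R_+(x_i-u)\big)\Big)>0.$$
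If instead $\Pi\theta=\Pi\theta^\ast$ and $\theta\ne\theta^\ast$, take a marked round with $x_i\ne u$. Then $\theta\notin H_i$, so again $F_t(\theta)>F_t(\theta^\ast)$.

**Losses for an exposed task.** In the non-pinning rounds use the linear losses $\langle g_i,\Pi(\theta-\theta_i)\rangle$, with one change. By (7) applied to this block, some round has $\gamma=\langle g_i,\Pi(\theta_i-\theta^\ast)\rangle>0$. Note that $\gamma\le1$. In that round use
$$\max\left\{\langle g_i,\Pi(\theta-\theta_i)\rangle,\ -\gamma+\tfrac\gamma3\|\theta-\theta^\ast\|\right\}.$$
This dominates the linear loss, and agrees with it near $\theta_i$ and at $\theta^\ast$.

Since $\|S\|\le m/4$, the pinning rounds give $F_t(\theta)-F_t(\theta^\ast)\ge\frac m4\|\Pi(\theta-\theta^\ast)\|$. When $\Pi\theta=\Pi\theta^\ast$, the difference equals $\frac\gamma3\|\theta-\theta^\ast\|$.

**Regret.** We have built a fixed sequence of tasks, each with unique minimizer $\theta^\ast$, on which the learner reproduces the transcript. Pinning rounds and the remaining tasks have nonnegative regret. Every other round has regret $\langle g_i,x_i-u\rangle/\sqrt k$. Summing (10) over the planes gives total regret at least $c\sqrt k/\eta$.

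If $k=T$, this is of order $\sqrt{mT}$. Otherwise $k\ge d/3$ and $kN\ge T/2$, so it is at least $c\min\{\sqrt{mT},\ m\sqrt d/\log m\}$. Dividing by $T$ completes the proof. ∎

### B.4 Lower Bound for Randomized Learners

*Proof of Theorem 3.2.* Lemma A.2 gives the terms $\rho$ and $\min\{1/\sqrt T,\sqrt d/T\}$. These already imply the theorem if $\rho=0$, $T<d$ or $T>md$. In the remaining case it suffices to show
$$T\bar R_{\rm rand}\ge c\min\{1,\rho\sqrt{md}\}\sqrt{mT}-1,\tag{11}$$
because Lemma A.2 bounds $T\bar R_{\rm rand}$ below by a constant, which absorbs the $-1$.

**The tasks.** Let $k=\lfloor d/2\rfloor$ and write $\theta=(x,y)\in\mathbb R^{d-k}\times\mathbb R^k$. Set
$$n=\lfloor m/2\rfloor,\qquad r=\frac1{2\sqrt k},\qquad a=\min\left\{\frac\rho{16r},\frac1{8\sqrt n}\right\},\qquad\alpha=\frac{a\sqrt n}2.$$
Assign the tasks cyclically to the coordinates $j\in[k]$ of $y$. For each task, independently draw a uniform unit vector $b_t\in\mathbb R^{d-k}$ and a stopped walk as in Claim A.3. Denote the steps of the walk by $s_{t,1},\dots,s_{t,n}$, with zeros after it stops, and their sum by $W_t$.

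Let $Z_j$ be the sum of $W_t$ over the tasks assigned to $j$. Put
$$y^\ast[j]=-r\operatorname{sign}(Z_j),\qquad\phi^\ast=(0,y^\ast),\qquad\theta_t^\ast=(\rho b_t,y^\ast)\in\Theta.$$
For a task $t$ assigned to $j$, define a mask and a hinge:
$$w_t(\theta)=\tfrac12(\|x\|-\rho)_++a(|y[j]|-r)_+,$$
$$h_t(\theta)=\tfrac12(\langle b_t,x\rangle-\rho)+a\big|y[j]-y^\ast[j]\big|+\tfrac\rho{32}\|y-y^\ast\|.$$
The losses are
$$\ell_{t,i}(\theta)=\begin{cases}\alpha s_{t,i}\,y[j]+\max\{w_t(\theta),h_t(\theta)\}&\text{if }i\le n,\\ \|x-\rho b_t\|&\text{if }i>n.\end{cases}$$
They are convex, and they are 1-Lipschitz because $\alpha+\frac12+a+\frac\rho{32}<1$. Wherever $h_t<w_t$, we use a fixed subgradient selection of $w_t$ for the maximum. All randomness is drawn before play.

Both $w_t$ and $h_t$ vanish at $\theta_t^\ast$. Using $\alpha|W_t|\le an$ and $\langle b_t,x\rangle-\rho\ge-\|x-\rho b_t\|$, we obtain
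$$F_t(\theta)-F_t(\theta_t^\ast)\ge\frac{n\rho}{32}\|y-y^\ast\|+\Big(m-\frac{3n}2\Big)\|x-\rho b_t\|.$$
Thus $\theta_t^\ast$ is the unique minimizer, and Setting 2.1 holds.

**The hinge is not observed.** Suppose $\theta\in\Theta$ and $\langle b_t,x\rangle\le\|x\|/2$. Then
$$h_t(\theta)\le\tfrac14(\|x\|-\rho)_+-\tfrac\rho4+a(|y[j]|-r)_++2ar+\tfrac\rho{16}\le w_t(\theta)-\tfrac\rho{16}.$$

Consider the *masked run*, which uses the same randomness but replaces $\max\{w_t,h_t\}$ by $w_t$. In that run the first $n$ actions of task $t$ are independent of $b_t$. For a uniform unit vector $b\in\mathbb R^p$ and a fixed unit vector $v$, we have $\mathbb P(\langle b,v\rangle>\frac12)\le e^{-p/8}$ (Ball, 1997, Lemma 2.2). By a union bound, the true and masked runs coincide except with probability at most $mTe^{-d/16}$.

In either run, the total regret against $(\theta_t^\ast)_t$ has magnitude at most $2mT$. The two expected regrets therefore differ by at most
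$$4(mT)^2e^{-d/16}\le4m^4d^2e^{-d/16}\le1,$$
using $T\le md$ and $d\ge C\log m$ with $C$ large.

**Regret in the masked run.** Each step $s_{t,i}$ has conditional mean zero given the current action, and all other terms of the losses are nonnegative. The learner's expected total loss is thus nonnegative. The comparators have total loss $-\alpha r\sum_j|Z_j|$. Each coordinate receives at least $T/(2k)$ tasks, so by (3) the expected regret is at least
$$c\,\alpha rk\sqrt{nT/k}\ \ge\ c'\min\{1,\rho\sqrt{md}\}\sqrt{mT}$$
for an absolute $c'>0$. Some realization of the tasks attains at least the average regret of the true run, which proves (11). ∎
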